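# Extragradient and Fejér-type methods can fail to converge strongly for linear-quadratic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether the modifications that force projection methods to converge strongly are really needed in optimal control of ordinary differential equations. Consider any controllable linear time-invariant system with at least two states and controls in a box, and fix admissible ranges for the stepsizes. We construct a convex linear-quadratic running cost with $C^\infty$ time-dependent coefficients for which the extragradient, gradient projection and proximal point methods, started near the zero control, converge weakly but have no strongly convergent subsequence. The same happens for a smooth cost that depends only on time and state and is strictly convex in the state. More generally, no Fejér-type algorithm that starts from the zero control and depends continuously on the cost converges strongly on all problems of either class. This covers the Douglas–Rachford method and FISTA. For convex terminal costs, in contrast, the unmodified extragradient method converges strongly.

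**Keywords** Variational inequality · Extragradient method · Fejér monotonicity · Strong convergence · Optimal control problem

## 1 Introduction

Optimal control problems with bounded controls are among the main examples of variational inequalities in infinite dimensional Hilbert spaces. Projection methods suit them well, because projecting onto the admissible set is a pointwise truncation. However, the general theory of the extragradient method [16, 21] and of its variants [9, 19, 20] gives only weak convergence. This allows the computed controls to oscillate faster and faster with an amplitude that does not decay.

Many authors therefore add a Halpern anchor [13] or an outer projection [3] to the iteration. Vuong and Shehu [22] proved strong convergence of an anchored method for pseudomonotone operators. They applied it to linear control systems with a terminal cost, pointing out that only weak convergence had been obtained in [15]. For unmodified gradient projection, strong convergence is known under extra hypotheses, such as growth at a bang-bang solution [18]. See also [17] for a Bregman modification of the proximal point method.

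In abstract Hilbert spaces, strong convergence can fail. Examples go back to Genel and Lindenstrauss [11] and Baillon [1]. They are known for the proximal point method [5, 12], alternating projections [6, 14], gradient projection [23], the Douglas–Rachford method [8] and, very recently, FISTA [10]. On the other hand, FISTA converges strongly for convex quadratic costs on affine sets [2].

In these counterexamples the operator, function or convex set is designed freely in a sequence space. A control problem leaves much less freedom. The feasible set is a box, the dynamics are prescribed, and the cost at time $t$ sees only the finite dimensional vector $(x(t),u(t))$. The examples therefore do not tell us whether an anchor is needed in optimal control. Nor do they exclude that some better method without an anchor always converges strongly.

We answer both questions for every controllable linear time-invariant system of dimension at least two. Our contributions are as follows.

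- Given bounds on the parameters of the methods, one linear-quadratic problem with smooth coefficients defeats the usual projection methods simultaneously, for all admissible starting controls in a ball around zero (Theorem 4.1). These methods include the algorithm of [22] with its anchor removed. The cost can instead be chosen smooth, independent of the control and strictly convex in the state.
- Every Fejér-type algorithm that starts at zero and depends continuously on the cost fails to converge strongly on some problem of each of the two classes (Theorem 4.2). We are not aware of such a statement even for general convex minimization in Hilbert spaces.
- The running cost is essential. For the terminal cost problems of [22], with a Lipschitz gradient, the extragradient method converges strongly without an anchor (Proposition 5.1).

Two ideas are taken from [1, 11, 14]: rotating slowly through a sequence of planes, and giving successive parts of a convex function rapidly decreasing weights. The new construction enforces such a motion, with uniformly bounded controls, by pointwise inequalities on a finite dimensional state.

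Section 2 describes the problems and the methods. The costs are built in Section 3, and the main theorems are proved in Section 4. Section 5 returns to the control problems of [22], and Section 6 lists what remains open.

## 2 Definitions and preliminaries

Let $H=L_2([0,1],\mathbb R^m)$, and let $U$ be the set of controls in $H$ with values in $[-1,1]^m$. We write $x[u]$ for the solution of

$$\dot x=Ax+Bu,\qquad x(0)=0,$$

where $A\in\mathbb R^{d\times d}$ and $B\in\mathbb R^{d\times m}$. The set $U$ is weakly compact, the trajectories of its elements are uniformly Lipschitz, and weak convergence of controls implies uniform convergence of trajectories. We minimize

$$f(u)=\int_0^1\ell(t,x[u](t),u(t))\,dt\quad\text{over } U. \tag{1}$$

**Definition 2.1** We consider two classes of integrands.

(a) The class $\mathcal Q$ consists of the functions $\ell=(c_0(t)+c_1(t)\cdot x+c_2(t)\cdot u)^2$ with $c_0,c_1,c_2$ of class $C^\infty$ on $[0,1]$.

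(b) The class $\mathcal S$ consists of the nonnegative $C^\infty$ functions $\ell(t,x)$ that are convex in $x$ and have a bounded Hessian in $x$.

Both classes carry the topology of $C^\infty$ convergence on compact sets.

In either class $f$ is convex and nonnegative, and $G:=\nabla f$ is Lipschitz on $H$. If $L$ is a Lipschitz constant, then

$$\|Gu\|^2\le 2Lf(u). \tag{2}$$

Problem (1) is equivalent to the variational inequality

$$\text{find } u\in U\text{ such that }\ \langle Gu,v-u\rangle\ge0\quad\forall v\in U,$$

whose solution set is denoted by SOL. For $\mathcal C\in\{\mathcal Q,\mathcal S\}$, let $\mathcal C_1$ be the set of $\ell\in\mathcal C$ for which $\min_Uf=0$ and $G$ is $1$-Lipschitz. For such integrands $G$ vanishes on SOL.

We now recall the methods. Let $u_1\in U$ and $0<\gamma'\le\gamma_n\le\gamma''$. Gradient projection and the proximal point method are, respectively,

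$$u_{n+1}=P_U(u_n-\gamma_nGu_n),\qquad u_{n+1}=P_U(u_n-\gamma_nGu_{n+1}).$$

The extragradient method is

$$y_n=P_U(u_n-\gamma_nGu_n),\qquad u_{n+1}=P_U(u_n-\gamma_nGy_n), \tag{3}$$

where we require $\gamma_n\|Gu_n-Gy_n\|\le\mu\|u_n-y_n\|$ with a fixed $\mu<1$. This covers constant stepsizes and the Armijo rule. The subgradient extragradient method [9] replaces the second projection by the projection onto $\{w:\langle u_n-\gamma_nGu_n-y_n,w-y_n\rangle\le0\}$.

For both versions put $\pi_n=u_n-\gamma_nGy_n-u_{n+1}$. Expanding squares and using $\langle u_n-\gamma_nGu_n-y_n,u_{n+1}-y_n\rangle\le0$ gives the standard estimate

$$\begin{aligned}\|u_{n+1}-v\|^2&+2\langle\pi_n,u_{n+1}-v\rangle+(1-\mu^2)\|u_n-y_n\|^2\\&\le\|u_n-v\|^2-2\gamma_n\langle Gy_n,y_n-v\rangle .\end{aligned} \tag{4}$$

Here $\langle\pi_n,u_{n+1}-v\rangle\ge0$ for $v\in U$.

**Algorithm 2.2** ([22, Algorithm 3.3]) *Fix $\sigma,\gamma\in(0,1)$. Put $r_n=u_n-P_U(u_n-Gu_n)$ and $y_n=u_n-\eta_nr_n$, where $\eta_n$ is the largest of $1,\gamma,\gamma^2,\dots$ for which $\langle Gy_n,r_n\rangle\ge\frac\sigma2\|r_n\|^2$. Set*

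$$u_{n+1}=\alpha_nu_1+(1-\alpha_n)P_{C_n}u_n,\qquad C_n=\{v\in U:\langle Gy_n,v-y_n\rangle\le0\}.$$

**Definition 2.3** Let $\ell\in\mathcal C_1$ and $\Gamma>0$. A sequence $\{u_n\}\subset H$ is *$\Gamma$-regular* if there are $y_n\in U$ such that

(R1) $\|u_{n+1}-v\|\le\|u_n-v\|$ for every $v\in U$ with $f(v)\le f(y_n)$;

(R2) $\|u_n-y_n\|\le\Gamma\|Gy_n\|$;

(R3) $f(y_n)\to0$.

**Lemma 2.4** *Let $\ell\in\mathcal C_1$. Every $\Gamma$-regular sequence converges weakly to a point of SOL. The following methods generate $\Gamma$-regular sequences:*

(a) *gradient projection with $\gamma''<1$, for $\Gamma=\gamma''/(1-\gamma'')$;*

(b) *the proximal point method, for $\Gamma=\gamma''$;*

(c) *the extragradient method, for $\Gamma=\gamma''/(1-\mu)$;*

(d) *the subgradient extragradient method with $\gamma''\le1/5$, for $\Gamma=1$;*

(e) *Algorithm 2.2 with $\alpha_n=0$, for $\Gamma=2/\sigma$.*

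*Proof* A regular sequence is Fejér monotone with respect to SOL. By (2), (R2) and (R3), its weak cluster points lie in SOL. Hence it converges weakly [4, Theorem 5.5].

In (a) and (b) take $y_n=u_{n+1}$. In cases (a)–(d),

$$\|u_{n+1}-v\|^2\le\|u_n-v\|^2-2\gamma_n(f(y_n)-f(v))\qquad\forall v\in U.$$

This is the basic proximal inequality [7, 12] in (a) and (b), and it follows from (4) in (c) and (d). It gives (R1) and, after summation with $v\in\mathrm{SOL}$, (R3). Property (R2) is immediate in (b). In (a) and (c) it follows from

$$\|u_n-y_n\|\le\gamma_n\|Gy_n\|+\gamma_n\|Gu_n-Gy_n\|.$$

In (d), write $a_n=\|u_n-y_n\|$, $g_n=\|Gy_n\|$ and $a_0=0$. Since $\|u_{n+1}-y_n\|\le a_n/5$, we have $a_n\le(a_{n-1}+g_n+a_n)/5$. Thus $a_1\le g_1$. If $n\ge2$ and $a_{n-1}\le g_{n-1}$, then $a_{n-1}\le g_n+a_n+a_{n-1}/5$. It follows that $a_n\le\frac9{20}(g_n+a_n)$, so $a_n\le g_n$.

In (e), the inequality $f(v)\le f(y_n)$ implies $v\in C_n$, which gives (R1). The linesearch gives $\|r_n\|\le\frac2\sigma\|Gy_n\|$, hence (R2). Since $\langle Gu_n,r_n\rangle\ge\|r_n\|^2$, it accepts every step not exceeding $1/2$, so $\eta_n\ge\gamma/2$. Therefore

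$$\|Gy_n\|\,\|u_{n+1}-u_n\|\ge\langle Gy_n,u_n-y_n\rangle\ge\tfrac{\sigma\gamma}4\|r_n\|^2.$$

As $\mathrm{SOL}\subset C_n$, we have $\sum\|u_{n+1}-u_n\|^2<\infty$, and so $r_n\to0$. Finally, convexity and the projection inequality give $f(u_n-r_n)\le2\|r_n\|\operatorname{diam}U$, which yields (R3). □

The next notion places no restriction on the form of the iteration or on its stepsizes.

**Definition 2.5** A *continuous Fejér-type algorithm* on $\mathcal C_1$ assigns to each $\ell\in\mathcal C_1$ outputs $u_n\in H$, auxiliary points $z_n\in H$ and numbers $b_n\ge0$ such that

(F1) for each $n$, the triple $(u_n,z_n,b_n)$ depends continuously on $\ell$;

(F2) $z_1=0$ and $b_1=0$ when $\ell=0$;

(F3) for every $v\in\mathrm{SOL}$, the sequence $\|z_n-v\|^2+b_n$ is nonincreasing;

(F4) if $u_n$ converges strongly to $\bar u\in\mathrm{SOL}$, then $\bar u\in\overline{\operatorname{conv}}\{z_k:k\ge n\}$ for every $n$.

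*Example 2.6* Start the following methods at zero, with stepsizes prescribed in advance. Property (F1) holds because convergence of the integrands implies uniform convergence of $f$ and $G$ on bounded sets.

(a) For Fejér monotone methods take $z_n=u_n$ and $b_n=0$. Examples are gradient projection with $\gamma_n<2$, the extragradient method and Tseng's method [20] with $\gamma_n<1$, and the proximal point method with arbitrary, possibly unbounded, stepsizes.

(b) The Douglas–Rachford method is

$$u_n=(I+\gamma G)^{-1}z_n,\qquad z_{n+1}=z_n+P_U(2u_n-z_n)-u_n.$$

Its iteration map is nonexpansive and fixes each point of SOL, so (F3) holds with $b_n=0$. Property (F4) follows from $z_n=u_n+\gamma Gu_n$.

(c) For FISTA with stepsize $\gamma\le1$ and the usual parameters $t_n$, take $z_n=t_nu_n-(t_n-1)u_{n-1}$ and $b_n=2\gamma t_n^2f(u_n)$. Then (F3) is [7, Lemma 4.1]. Property (F4) follows from $u_n=(1-1/t_n)u_{n-1}+z_n/t_n$ and $\sum1/t_n=\infty$.

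## 3 Construction of the costs

The following assumption is in force in this section and the next.

**Assumption 3.1** The pair $(A,B)$ is controllable and $d\ge2$.

We shall move along a sequence of arcs, each of which trades an oscillation for a much faster one. The direction of motion will be represented by point evaluations of the state, and each evaluation must stay almost nonnegative along the whole remaining path.

**Definition 3.2** An *$\varepsilon$-cascade* consists of arcs of controls

$$W_k(\theta)=g_k+\cos\theta\,e_k+\sin\theta\,\bar e_k,\qquad 0\le\theta\le\pi/2,\quad k\ge1,$$

with $W_k(\pi/2)=W_{k+1}(0)$, together with finite sets $P_k\subset(0,1)$, maps $R_k,\bar R_k:P_k\to\mathbb R^d$ and $w_k,E_k:P_k\to[0,\infty)$, and numbers $\varepsilon_k>0$. We require $P_1\neq\emptyset$, $\sum_k\varepsilon_k\le\varepsilon$, $\sum_{t\in P_k}E_k(t)\le\varepsilon_k$, and the following properties.

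(C1) For every $u\in U$,

$$\Big|\sum_{P_k}R_k\cdot x[u]-\langle e_k,u\rangle\Big|\le\varepsilon_k,\qquad\Big|\sum_{P_k}\bar R_k\cdot x[u]-\langle\bar e_k,u\rangle\Big|\le\varepsilon_k.$$

(C2) On $P_k$, for all $\theta$,

$$|R_k\cdot x[W_k(\theta)]-w_k\cos\theta|\le E_k,\qquad|\bar R_k\cdot x[W_k(\theta)]-w_k\sin\theta|\le E_k.$$

(C3) On $P_k$, for all $l>k$ and all $\theta$,

$$R_k\cdot x[W_l(\theta)]\le E_k,\qquad\bar R_k\cdot x[W_l(\theta)]\ge-E_k.$$

(C4) Each point of $\bigcup_kP_k$ has a neighborhood such that, for all large $l$, the set $P_l$ misses it and all $W_l(\theta)$ and $x[W_l(\theta)]$ vanish on it.

(C5) We have $\|W_1(0)\|\ge1/2$, $\|W_k(\theta)\|_\infty\le2$ and $x[W_k(\theta)](1)=0$. Moreover, $W_k(\theta_k)\rightharpoonup0$ for every choice of $\theta_k$.

**Lemma 3.3** *If $\operatorname{rank}B=d$, then an $\varepsilon$-cascade exists for every $\varepsilon>0$.*

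*Proof* Put $C=B^\top(BB^\top)^{-1}$. Choose orthonormal vectors $\nu_0,\nu_1$ in the range of $B^\top$, and set $\nu_{k+2}=\nu_k$. We call $\nu_k^\top Cx$ *channel $k$* of a state $x$.

Let $a$ be continuous and piecewise linear with compact support in $(0,1)$. The control

$$\mathbf u_k(a)=a'\nu_k-a\,CAB\nu_k$$

has trajectory $aB\nu_k$. This trajectory equals $a$ in channel $k$ and zero in channel $k+1$.

For $u\in U$, channel $k$ of $x[u]$ is a function $y$ with $y'=\nu_k\cdot u+\nu_k^\top CAx[u]$. Let $[a'](t)$ denote the jump of $a'$ at $t$. Integration by parts gives

$$-\sum_t[a'](t)\,y(t)=\int_0^1a'y'\,dt=\langle\mathbf u_k(a),u\rangle+O(\|a\|_{L_1}), \tag{5}$$

with a constant depending only on $A$ and $B$.

A *tent* of half-width $h$ is a function $(h-|t-\tau|)^+$. Its center is $\tau$ and its feet are $\tau\pm h$. We construct functions $a_k$, each a sum of nonoverlapping tents of half-width $h_k$. Let the tents of $a_1$ tile $[1/4,3/4]$. Given $a_k$, choose an integer $N_k\ge2$ and put

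$$\eta=h_k/N_k,\qquad a^i=(a_k-i\eta)^+\quad(0\le i\le N_k).$$

For $1\le i<N_k$, let $b^i$ be the sum of the tents of half-width $\eta/2$ centered at the points where $a_k=i\eta$. Put $b^{N_k}=0$, $a_{k+1}=\sum_ib^i$ and $h_{k+1}=\eta/2$. The support of $a_{k+1}$ lies in that of $a_k$, and it contains no center and no foot of a tent of $a_k$.

Generation $k$ of the cascade consists of $N_k$ arcs. The $i$th has

$$g=\mathbf u_k(a^i)+\mathbf u_{k+1}\Big(\sum_{l<i}b^l\Big),\qquad e=\mathbf u_k(a^{i-1}-a^i),\qquad\bar e=\mathbf u_{k+1}(b^i).$$

These arcs fit together and lead from $\mathbf u_k(a_k)$ to $\mathbf u_{k+1}(a_{k+1})$. We number all arcs consecutively.

For $i=N_k$ take $P=\emptyset$. Then (C1) holds with error $O(1/N_k)$, because $e$ is supported on a set of measure at most $1/N_k$.

For $i<N_k$, let $P$ be the set of breakpoints of $a^{i-1}-a^i$ and of $b^i$, and put

$$R=-[(a^{i-1}-a^i)']\,C^\top\nu_k,\qquad\bar R=-[(b^i)']\,C^\top\nu_{k+1},\qquad E=0.$$

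Let $w=\eta$ where $a_k=i\eta$, and $w=0$ at the other points of $P$. By (5), the errors in (C1) for these arcs add up to $O(h_k)$.

The vector $R$ has coefficient $1$ where $a_k=i\eta$, and channel $k$ equals $\eta\cos\theta$ there. At the other points where $R\ne0$, we have $a_k=(i-1)\eta$ and channel $k$ is zero. The vector $\bar R$ has coefficient $2$ at the centers of $b^i$, where channel $k+1$ equals $\frac\eta2\sin\theta$. At the feet of $b^i$ this channel is zero. This proves (C2).

The set $P$ consists of feet of $a_k$ and of centers and feet of $a_{k+1}$. It therefore lies in $\operatorname{supp}a_k\setminus\operatorname{supp}a_{k+2}$. Since the supports are compact and nested, (C4) follows. On every later arc, channel $k$ lies between $0$ and $a^i$ at the points of $P$, and channel $k+1$ lies between $0$ and $a_{k+1}$ there. Hence $R\cdot x=0$ and $\bar R\cdot x\ge0$ on $P$, which is (C3).

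The total error is $O(\sum_k(h_k+1/N_k))$, which is as small as we wish. Along generation $k$, both channels have slopes bounded by $1$ and values bounded by $h_k\to0$. Also $\|a_1'\|^2=1/2$. Thus (C5) holds when $h_1$ is small. □

**Lemma 3.4** *If $\operatorname{rank}B<d$, then an $\varepsilon$-cascade exists for every $\varepsilon>0$.*

*Proof* By controllability, the range of $B$ is not invariant under $A$. Hence there is $c\in\mathbb R^d$ with $c^\top B=0$ and $c^\top AB=\nu^\top$, where $|\nu|=1$. For any control $u$, the function $y=c^\top x[u]$ satisfies

$$y'=c^\top Ax[u],\qquad y''=\nu\cdot u+c^\top A^2x[u]. \tag{6}$$

*Step 1: one wave.* Fix $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Put $D=d/dt$ and

$$\phi=\operatorname{Re}\big(\chi(t)\exp(\mathrm i\omega t)/(\mathrm i\omega)^d\big),\qquad e=\big(\det(DI-A)\phi\big)\nu.$$

Then $x[e]=\operatorname{adj}(DI-A)B\nu\phi$, so $e$ and $x[e]$ are supported in $\operatorname{supp}\chi$. The polynomial $c^\top\operatorname{adj}(sI-A)B\nu$ is monic of degree $d-2$. Thus, with $y_e=c^\top x[e]$, we have, uniformly in $t$ as $\omega\to\infty$,

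$$\begin{gathered}e=\chi\cos(\omega t)\,\nu+O(\omega^{-1}),\\ y_e=-\omega^{-2}\chi\cos\omega t+O(\omega^{-3}),\qquad y_e'=\omega^{-1}\chi\sin\omega t+O(\omega^{-2}).\end{gathered} \tag{7}$$

On the interior of $\{\chi=1\}$, and for large $\omega$, the function $y_e$ is a nonzero sinusoid. It has only finitely many zeros there.

Define $\rho=\chi\,(-\omega^2\cos(\omega t)\,c+\omega\sin(\omega t)\,A^\top c)$. By (7), (6) and integration by parts,

$$\begin{gathered}\rho\cdot x[e]=\chi^2+O(\omega^{-1}),\\ \frac12\int_0^1\rho\cdot x[u]\,dt=\frac12\int_0^1\cos(\omega t)\big((\chi y)''+(\chi y')'\big)dt=\langle e,u\rangle+O(\omega^{-1}),\end{gathered} \tag{8}$$

uniformly for $u\in U$. Indeed, $(\chi y)''+(\chi y')'$ differs from $2\chi\,\nu\cdot u$ by a uniformly bounded and uniformly Lipschitz function.

*Step 2: two waves.* Fix a decreasing positive sequence $\epsilon_k$ with a small sum, and put $O_0=(0,1)$ and $P_{-1}=P_0=\emptyset$. We construct waves $e_k$ with cutoffs

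$$\chi_k\in C_c^\infty(O_{k-1}\setminus P_{k-2}),\qquad O_k=\operatorname{int}\{\chi_k=1\},\qquad|O_{k-1}\setminus O_k|\le\epsilon_k.$$

The frequency $\omega_k$ is always taken so large that the errors in (8) and in the first formula of (7) are at most $\epsilon_k$, and $\sup_t|\int_0^te_k|\le\epsilon_k$. The $k$th arc has $g_k=0$ and $\bar e_k=e_{k+1}$.

Suppose that $e=e_k$ and $P_{k-1}$ are known, and let $\rho$ be the function associated with $e$ in Step 1. Choose $\chi_{k+1}$ as above. Choose a smooth $\zeta$ with $0\le\zeta\le1$ and compact support in $O_k\cap\{y_e\ne0\}$, equal to $1$ on $O_k$ outside a set of measure $\epsilon_k$. Then $\chi_k$, $\chi_{k+1}$ and $\zeta$ all equal the indicator of $O_k$ outside a set of measure $3\epsilon_k$.

Let $\bar e=e_{k+1}$ be the wave with cutoff $\chi_{k+1}$ and frequency $\Omega$. Put

$$w=\chi_k^2\sin^2\Omega t,\qquad R=\rho\sin^2\Omega t,\qquad\bar R=\zeta\,\Omega\sin(\Omega t)\Big(A^\top c-\frac{y_e'}{y_e}\,c\Big).$$

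Let $\Omega\to\infty$ with all other choices fixed. By (7) and (8),

$$\begin{gathered}|R\cdot x[e]-w|\le\epsilon_k,\qquad R\cdot x[\bar e]=o(1),\\ \bar R\cdot x[e]=0,\qquad\bar R\cdot x[\bar e]=\zeta\chi_{k+1}\sin^2\Omega t+o(1).\end{gathered}$$

Hence the continuous function

$$E=|R\cdot x[e]-w|+|R\cdot x[\bar e]|+|\bar R\cdot x[\bar e]-w|$$

has integral at most $4\epsilon_k+o(1)$. Moreover, uniformly for $u\in U$,

$$\int_0^1R\cdot x[u]\,dt=\frac12\int_0^1\rho\cdot x[u]\,dt+o(1)$$

and, by (6),

$$\int_0^1\bar R\cdot x[u]\,dt=\int_0^1\cos(\Omega t)\Big(\zeta y'-\zeta\frac{y_e'}{y_e}y\Big)'dt=\int_0^1\zeta\cos(\Omega t)\,\nu\cdot u\,dt+o(1).$$

For large $\Omega$, these integrals differ from $\langle e,u\rangle$ and $\langle\bar e,u\rangle$, respectively, by less than $5\sqrt m\,\epsilon_k$, and $\int E<5\epsilon_k$. Fix such an $\Omega$ as $\omega_{k+1}$.

*Step 3: sampling.* The functions $R\cdot x[u]$ and $\bar R\cdot x[u]$, $u\in U$, are uniformly Lipschitz. We may therefore replace the integrals by Riemann sums on one fine uniform grid. Let $P_k$ consist of the grid points in $\operatorname{supp}\chi_k$, and let $R_k,\bar R_k,w_k,E_k$ be $R,\bar R,w,E$ multiplied by the mesh size. Then (C1), (C2) and the bound on $\sum_{P_k}E_k$ hold with $\varepsilon_k=6\sqrt m\,\epsilon_k$. This completes the induction.

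The supports of the cutoffs are nested, and $P_k\subset\operatorname{supp}\chi_k\setminus\operatorname{supp}\chi_{k+2}$. This gives (C4). It also shows that, on $P_k$, every later trajectory equals $\xi\,x[\bar e_k]$ for some $\xi\in[0,1]$. Thus (C3) follows from the definition of $E$. Finally, (C5) follows from (7) and the bound on the primitives of the $e_k$, provided $\epsilon_1$ is small and $\omega_1$ is large. □

We next inscribe a polygon in the cascade.

**Lemma 3.5** *For every $\varepsilon>0$ there are controls $v_j$ with trajectories $x_j$, finite sets $S_j\subset(0,1)$ with $S_1\ne\emptyset$, maps $F_j:S_j\to\mathbb R^d$ and $s_j:S_j\to(0,\infty)$, and numbers $\delta_j>0$ with $\sum\delta_j\le\varepsilon$, such that*

(a) *$\|v_j\|_\infty\le1/4$, $\|v_1\|\ge1/16$, $x_j(1)=0$ and $v_j\rightharpoonup0$;*

(b) *$F_j\cdot x_i+s_j>0$ on $S_j$ whenever $i\ge j$;*

(c) *$\langle u,v_{j+1}-v_j\rangle\ge\sum_{S_j}(F_j\cdot x[u]+s_j)-\delta_j$ for all $u\in2U$;*

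(d) *each point of $\bigcup_jS_j$ has a neighborhood such that, for all large $i$, the set $S_i$ misses it and $v_i$ and $x_i$ vanish on it.*

*Proof* Take an $\varepsilon/7$-cascade. On the $k$th arc take the vertices $W_k(\theta_i)$, where $\theta_i=i\pi/(2J)$, $0\le i<J$, and $J=J_k$ is large. Number all vertices consecutively. For the vertex $v_j=W_k(\theta_i)$, put

$$\alpha=\cos\theta_i-\cos\theta_{i+1}>0,\qquad\bar\alpha=\sin\theta_{i+1}-\sin\theta_i>0.$$

Let $S_j=P_k$ and $F_j=-\alpha R_k+\bar\alpha\bar R_k$, and take $s_j$ slightly larger than $2w_k/J^2+(\alpha+\bar\alpha)E_k$.

For $i\le l\le J$ we have

$$-\alpha\cos\theta_l+\bar\alpha\sin\theta_l=\cos(\theta_l-\theta_{i+1})-\cos(\theta_l-\theta_i)\ge-2/J^2.$$

Thus (b) follows from (C2) for vertices of the same arc, and from (C3) for those of later arcs. By (C1), property (c) holds with

$$\delta_j=2(\alpha+\bar\alpha)\varepsilon_k+\sum_{S_j}s_j.$$

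Along one arc, the numbers $\alpha$ add up to $1$, and so do the numbers $\bar\alpha$. Hence the $\delta_j$ of the $k$th arc add up to at most $7\varepsilon_k$ if $J_k$ is large. Finally, divide $v_j$ and $F_j$ by $8$, and $s_j$ by $64$. This preserves (b) and (c), while (a) and (d) follow from (C5) and (C4). □

The last step turns these pointwise inequalities into integrands. In the quadratic case, the control itself serves as a slack variable on very short intervals.

**Lemma 3.6** *Let $\mathcal C\in\{\mathcal Q,\mathcal S\}$. There are integrands $\ell_j\in\mathcal C$ with functionals $f_j$, where $f_1\not\equiv0$, controls $V_j,V\in U$, and numbers $\beta_j>0$ with $\sum\beta_j\le10^{-4}$, such that*

(a) *$V_j\rightharpoonup V$ and $x[V_j](1)=0$;*

(b) *$\|u-V_1\|^2-\|V_1-V\|^2\le-10^{-3}$ whenever $\|u\|\le1/20$;*

(c) *$f_j(V_i)=0$ whenever $i\ge j$;*

(d) *if $u\in U$ and $f_j(u)=0$, then $\langle u-V,V_{j+1}-V_j\rangle\ge-\beta_j$;*

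(e) *if the weights $\lambda_j>0$ decrease fast enough, then $\sum\lambda_j\ell_j$ and its partial sums belong to $\mathcal C$. For $\mathcal C=\mathcal S$, the full sum is strictly convex in $x$.*

*Proof* Apply Lemma 3.5 with a small $\varepsilon\in(0,1)$. The control $v_i-v_1$ lies in $\frac12U$ and has trajectory $X_i=x_i-x_1$. For $\tau\in S_j$ define the affine function

$$\Theta_{j\tau}(x)=F_j(\tau)\cdot(x+x_1(\tau))+s_j(\tau).$$

Then $\Theta_{j\tau}(X_i(\tau))>0$ for $i\ge j$.

By Lemma 3.5(d), the set $\bigcup S_j$ is discrete and each of its points belongs to finitely many $S_j$. There is also an index $i(j,\tau)\ge j$ such that $v_i$ and $x_i$ vanish on a fixed neighborhood of $\tau$ for all $i\ge i(j,\tau)$. On that neighborhood only finitely many of the functions $X_i$ are distinct. We can therefore choose, inside these neighborhoods, pairwise disjoint nondegenerate compact intervals $Z_{j\tau}\subset(0,1)$, so short and so close to $\tau$ that

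- $\Theta_{j\tau}(X_i(t))>0$ for $t\in Z_{j\tau}$ and $i\ge j$;
- $|\Theta_{j\tau}(x[u](t))-\Theta_{j\tau}(x[u](\tau))|\le\delta_j/\#S_j$ for $t\in Z_{j\tau}$ and $u\in U$;
- $m\sum_{j,\tau}i(j,\tau)\,|Z_{j\tau}|\le\varepsilon^2$.

Suppose that $u\in U$ and that, for each $\tau\in S_j$, the function $\Theta_{j\tau}(x[u])$ is nonnegative somewhere on $Z_{j\tau}$. Then Lemma 3.5(c), applied to $u+v_1$, gives

$$\langle u+v_1,v_{j+1}-v_j\rangle\ge-2\delta_j. \tag{9}$$

*Case 1: $\mathcal C=\mathcal S$.* Put $V_j=v_j-v_1$, $V=-v_1$ and $\beta_j=2\delta_j$. Let $\psi$ be the smooth function that vanishes on $(-\infty,0]$ and satisfies $\psi''(r)=\exp(-r-1/r)$ for $r>0$. Choose smooth functions $\xi_j$ converging uniformly to $x[V]$. Then $\varrho_j:=\sup_{i\ge j}\|X_i-\xi_j\|_\infty\to0$. With nonzero smooth functions $\kappa_{j\tau}\ge0$ supported in $Z_{j\tau}$, set

$$\ell_j(t,x)=\psi\big(|x-\xi_j(t)|^2-\varrho_j^2\big)+\sum_{\tau\in S_j}\kappa_{j\tau}(t)\,\psi(-\Theta_{j\tau}(x)).$$

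The Hessian in $x$ is bounded because $\psi'$, $\psi''$ and $r\psi''(r)$ are bounded. Properties (a)–(c) are immediate, and (d) is (9).

For small weights, the series $\sum\lambda_j\ell_j$ converges in $C^\infty$ on compact sets and has a bounded Hessian. Every nondegenerate segment in $\mathbb R^d$ leaves the ball $|x-\xi_j(t)|\le\varrho_j$ for large $j$, and the first term of $\ell_j$ is strictly convex outside that ball. Hence the sum is affine on no segment. This proves (e).

*Case 2: $\mathcal C=\mathcal Q$.* Fix $j$ and $\tau\in S_j$, and write $Z_{j\tau}=[a,b]$. Choose $M_{j\tau}$ larger than $\sup\{|\Theta_{j\tau}(x[u](t))|:u\in U,\ t\in[0,1]\}$. For each $i\ge j$ we modify $v_i-v_1$ on $[a,b]$, without changing its trajectory outside $[a,b]$.

On a short interval $I_{j\tau}=[a,a+\eta]$, start from $X_i(a)$ and use the feedback

$$u^{(1)}=-1+\Theta_{j\tau}(x)/M_{j\tau} \tag{10}$$

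in the first component, the other components being zero. For small $\eta$ we have $0<\Theta_{j\tau}(x)<M_{j\tau}$ along this motion, so the control is admissible. The state at time $a+\eta$ differs from $X_i(a+\eta)$ by $O(\eta)$.

On $[a+\eta,b]$ use $v_i-v_1$ plus a correction, supported in the second half of $[a,b]$, that brings the state to $X_i(b)$. By controllability, the correction can be taken of size $O(\eta)$ in the supremum norm. It is then admissible for small $\eta$. Only finitely many different cases occur as $i$ varies, so one $\eta$ serves for all $i\ge j$. We use the same modification for all $i\ge i(j,\tau)$.

Let $V_i=v_i-v_1+q_i\in U$ be the result of these modifications on all $Z_{j\tau}$ with $j\le i$. The components of $q_i$ are bounded by $2$ and vanish outside these intervals. On $Z_{j\tau}$, neither $q_i$ nor $v_i$ depends on $i$ for $i\ge i(j,\tau)$. Hence $q_i\to q$ in $H$ for some $q$, with $\|q_i\|,\|q\|\le2\varepsilon$. Put $V=q-v_1$. Then (a) holds, and so does (b) when $\varepsilon$ is small. Define

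$$\beta_j=2\delta_j+|\langle q,v_{j+1}-v_j\rangle|+\sup_{u\in U}|\langle u-V,q_{j+1}-q_j\rangle|.$$

An interval $Z_{j'\tau}$ contributes at most $9m|Z_{j'\tau}|$ to the last two terms, and only when $j<i(j',\tau)$. Thus $\sum\beta_j\le2\varepsilon+9\varepsilon^2$.

With nonzero smooth functions $\kappa_{j\tau}$ supported in $I_{j\tau}$, set

$$\ell_j(t,x,u)=\Big(\sum_{\tau\in S_j}\kappa_{j\tau}(t)\big(\Theta_{j\tau}(x)-M_{j\tau}(u^{(1)}+1)\big)\Big)^2.$$

Property (c) follows from (10). If $u\in U$ and $f_j(u)=0$, then $\Theta_{j\tau}(x[u])=M_{j\tau}(u^{(1)}+1)\ge0$ almost everywhere on $\{\kappa_{j\tau}\ne0\}$. So (9) holds, and (d) follows from the definition of $\beta_j$.

Since all the supports are disjoint, $\sum\lambda_j\ell_j$ is the square of a single affine function of $(x,u)$. Its coefficients are series with factors $\sqrt{\lambda_j}$, and they converge in every $C^k[0,1]$ for small weights. This proves (e). □

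## 4 Convergence analysis

We keep the notation of Lemma 3.6, and put $\Delta_j=V_{j+1}-V_j$ and

$$\Phi_j(u)=\|u-V_j\|^2-\|V_j-V\|^2=\|u-V\|^2-2\langle u-V,V_j-V\rangle.$$

Each $\Phi_j$ is convex and continuous, and

$$\Phi_{j+1}(u)=\Phi_j(u)-2\langle u-V,\Delta_j\rangle. \tag{11}$$

Since $V_j\rightharpoonup V$, we also have

$$p_k\to p\ \text{strongly},\quad j_k\to\infty\quad\Longrightarrow\quad\Phi_{j_k}(p_k)\to\|p-V\|^2\ge0. \tag{12}$$

In both proofs below, the weights $\lambda_j$ are chosen one after another, and stage $j$ imposes a smallness condition on the tail $\sum_{i>j}\lambda_i\ell_i$. These conditions are compatible with each other and with Lemma 3.6(e), because each weight has to satisfy only finitely many positive upper bounds.

**Theorem 4.1** *Let Assumption 3.1 hold, let $\Gamma>0$, and let $\mathcal C\in\{\mathcal Q,\mathcal S\}$. There is $\ell\in\mathcal C_1$, for which the least Lipschitz constant of $G$ equals $1$, with the following property. Every $\Gamma$-regular sequence with $\|u_1\|\le1/20$ converges weakly to an optimal control, but has no strongly convergent subsequence.*

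*For $\mathcal C=\mathcal S$, the integrand is strictly convex in $x$, so the optimal control is unique if $B$ is injective.*

*Proof* By Lemma 3.6(d), the weak compactness of $U$ and the weak lower semicontinuity of $f_j$, there is $\vartheta_j>0$ such that

$$u\in U,\quad f_j(u)\le\vartheta_j\quad\Longrightarrow\quad\langle u-V,\Delta_j\rangle\ge-2\beta_j. \tag{13}$$

Fix $\lambda_1$, and let $L_1>0$ be the least Lipschitz constant of $\lambda_1\nabla f_1$. Once $\lambda_j$ is chosen, take $\mu_j>0$, smaller than the preceding $\mu_i$, with

$$\mu_j\le\lambda_j\vartheta_j,\qquad\Gamma\sqrt{2\mu_j/L_1}\,\|\Delta_j\|\le\beta_j. \tag{14}$$

Require of the later weights that $\sum_{i>j}\lambda_if_i(V_j)\le\mu_j$. By Lemma 3.6(c), the functional $\tilde f=\sum\lambda_jf_j$ then satisfies

$$\tilde f(V_j)\le\mu_j. \tag{15}$$

Each $f_j$ vanishes at $V$ by lower semicontinuity, so $\tilde f(V)=0$.

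Let $L$ be the least Lipschitz constant of $\nabla\tilde f$. The function $\frac L2\|\cdot\|^2-\lambda_1f_1$ is the sum of the convex functions $\frac L2\|\cdot\|^2-\tilde f$ and $\tilde f-\lambda_1f_1$. Hence $L\ge L_1$. We take $\ell=L^{-1}\sum\lambda_j\ell_j$, so that $f=\tilde f/L$.

Let $\{u_n\}$ be $\Gamma$-regular with $\|u_1\|\le1/20$. It converges weakly by Lemma 2.4. Put $n_0=1$, and let $n_j$ be the least $n$ with $\tilde f(y_n)\le\mu_j$. These indices exist by (R3), and they are nondecreasing.

For $n<n_j$, inequality (15) gives $f(V_j)<f(y_n)$. So, by (R1),

$$\Phi_j(u_n)\le\Phi_j(u_{n_{j-1}})\qquad(n_{j-1}\le n\le n_j). \tag{16}$$

At $n=n_j$, the implication (13) applies to $y_n$. Moreover, (R2) and (2) give $\|u_n-y_n\|\le\Gamma\sqrt{2\mu_j/L}$. By (14) and (11),

$$\Phi_{j+1}(u_{n_j})\le\Phi_j(u_{n_j})+6\beta_j. \tag{17}$$

Starting from Lemma 3.6(b) and alternating (16) and (17), we obtain

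$$\Phi_j(u_n)\le-10^{-3}+6\sum_i\beta_i\le-4\cdot10^{-4}\qquad(n_{j-1}\le n\le n_j). \tag{18}$$

If $n_j$ were eventually constant, (18) would contradict (12). Hence $n_j\to\infty$. Every $n$ therefore satisfies (18) with some $j=j(n)$, and $j(n)\to\infty$. By (12), no subsequence of $\{u_n\}$ converges strongly. □

We now show that the failure cannot be avoided by designing a better method of Fejér type.

**Theorem 4.2** *Let Assumption 3.1 hold, and let $\mathcal C\in\{\mathcal Q,\mathcal S\}$. For every continuous Fejér-type algorithm on $\mathcal C_1$ there is $\ell\in\mathcal C_1$ for which $\{u_n\}$ does not converge strongly to an optimal control.*

*Proof* Suppose that the outputs converge strongly to an optimal control for every $\ell\in\mathcal C_1$. Put $\ell^{(j)}=\sum_{i\le j}\lambda_i\ell_i$ and $\ell^{(0)}=0$. We take the weights so small that these integrands and their limit $\ell^{(\infty)}$ lie in $\mathcal C_1$. Set

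$$K_j=9\cdot10^{-4}-2\sum_{i\le j}\beta_i\ \ge\ K:=7\cdot10^{-4}.$$

We construct weights $\lambda_j$ and indices $n_j$ such that

$$\Phi_{j+1}\big(z_{n_j}(\ell^{(j)})\big)+b_{n_j}(\ell^{(j)})<-K_j. \tag{19}$$

For $j=0$ this holds with $n_0=1$, by (F2) and Lemma 3.6(b).

Assume (19) for $j-1$. By (F1), we can choose $\lambda_j>0$ so small that the run of the algorithm on $\ell^{(j)}$ satisfies

$$-K':=\Phi_j(z_{n_{j-1}})+b_{n_{j-1}}<-K_{j-1}.$$

By Lemma 3.6(c), the control $V_j$ is optimal for $\ell^{(j)}$. Hence (F3) gives, for this run,

$$\Phi_j(z_n)+b_n\le-K'\qquad(n\ge n_{j-1}). \tag{20}$$

Let $\bar u$ be the strong limit of its outputs. Then $\bar u\in U$ and $f_j(\bar u)=0$, so $\langle\bar u-V,\Delta_j\rangle\ge-\beta_j$. By (F4), there is $n_j\ge n_{j-1}$ with

$$\langle z_{n_j}-V,\Delta_j\rangle>-\beta_j-\tfrac12(K'-K_{j-1}).$$

Together with (11) and (20), this proves (19) for $j$.

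By (20), (F4) and the convexity of $\Phi_j$, we also have $\Phi_j(\bar u)\le-K'<-K$. So there is $m_j\ge j$ with $\Phi_j(u_{m_j}(\ell^{(j)}))<-K$. Using (F1), we require the later weights to be so small that this strict inequality persists for $\ell^{(\infty)}$.

At the end of the construction,

$$\Phi_j\big(u_{m_j}(\ell^{(\infty)})\big)<-K\qquad\text{for all } j.$$

As $m_j\to\infty$ and the outputs for $\ell^{(\infty)}$ converge strongly, this contradicts (12). □

*Remark 4.3* (a) By Lemma 2.4, a single problem in Theorem 4.1 serves for all five methods listed there, once their parameter ranges are fixed. Their linesearches need not depend continuously on the data. In Theorem 4.2 the problem may depend on the algorithm.

(b) For both classes, $G$ is monotone, Lipschitz and sequentially weakly continuous. By [22, Theorem 4.4], Algorithm 2.2 therefore converges strongly if $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. On the problem of Theorem 4.1 with $\Gamma\ge2/\sigma$, the same algorithm with $\alpha_n=0$ and $u_1=0$ has no strong cluster point.

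## 5 Applications to optimal control with a terminal cost

The control problems in [22, Section 5] have linear dynamics and a convex terminal cost. Their gradients take values in a finite dimensional subspace, and this changes the answer. Recall that $G$ is pseudomonotone on $U$ if $\langle Gu,v-u\rangle\ge0$ implies $\langle Gv,v-u\rangle\ge0$ for $u,v\in U$.

**Proposition 5.1** *Let $\Lambda:H\to\mathbb R^d$ be bounded and linear, and let $T:\mathbb R^d\to\mathbb R^d$ be Lipschitz. Suppose that $G=\Lambda^*\circ T\circ\Lambda$ is pseudomonotone on $U$ and that $\mathrm{SOL}\ne\emptyset$. Then, for every $u_1\in U$, the extragradient method (3) converges strongly to a solution.*

*Proof* For $v\in\mathrm{SOL}$, pseudomonotonicity gives $\langle Gy_n,y_n-v\rangle\ge0$. By (4), the sequence is Fejér monotone, $\|u_n-y_n\|\to0$, and

$$\sum_n\langle\pi_n,u_{n+1}-v\rangle<\infty. \tag{21}$$

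The operator $G$ maps weakly convergent sequences to strongly convergent ones. Passing to the limit in the projection inequality for $y_n$ shows that all weak cluster points are solutions. Hence $u_n\rightharpoonup u^*\in\mathrm{SOL}$.

Regard controls as scalar functions on $[0,1]\times\{1,\dots,m\}$. On the set where $|u^*|=1$ we have $|u_n-u^*|=u^*(u^*-u_n)$. So $u_n\to u^*$ in $L_1$ on that set.

For $\delta>0$ let $D_\delta=\{|u^*|\le1-\delta\}$. Since $P_U$ is a pointwise truncation,

$$\pi_n(u_{n+1}-u^*)\ge|\pi_n|(1-|u^*|)\quad\text{almost everywhere}.$$

By (21), the series $\sum\pi_n$ converges in $L_1(D_\delta)$. Now

$$u_{n+1}=u_1-\sum_{k\le n}\gamma_kGy_k-\sum_{k\le n}\pi_k.$$

Thus the first sum converges weakly in $L_1(D_\delta)$. It stays in a finite dimensional subspace, so it converges in norm. Therefore $u_n\to u^*$ in $L_1(D_\delta)$. Letting $\delta\to0$ and using $|u_n|\le1$, we obtain convergence in $H$. □

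*Example 5.2* (Harmonic oscillator and rocket car) The systems used in [22] are

$$\dot x_1=x_2,\quad\dot x_2=-x_1+u\qquad\text{and}\qquad\dot x_1=x_2,\quad\dot x_2=u,$$

with $u(t)\in[-1,1]$. We take them on $[0,1]$ with zero initial state. Both satisfy Assumption 3.1, so Theorems 4.1 and 4.2 apply with two states and one control.

For the terminal cost $f_0(u)=|x[u](1)|^2$, the extragradient method converges strongly by Proposition 5.1. An arbitrarily small running cost can destroy this. Indeed, $f_0(V_j)=0$ for all $j$ by Lemma 3.6(a). The proof of Theorem 4.1 therefore applies to $\tilde f=f_0+\sum\lambda_jf_j$, with $L_1$ now the least Lipschitz constant of $\nabla f_0$. All weights, including $\lambda_1$, may then be arbitrarily small. So the conclusion of Theorem 4.1 holds, after the same normalization, for $f_0$ plus a running cost from any prescribed neighborhood of zero in $\mathcal Q$ or $\mathcal S$.

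## 6 Final remarks

For convex terminal costs with a Lipschitz gradient, the extragradient method needs no anchor. With smooth running costs, and for every controllable time-invariant system with at least two states, a method that always converges strongly must lie outside the class of Definition 2.5. This is already so for linear-quadratic problems.

Our costs are not strongly convex in the control, and their construction relies on smooth functions of time with very small supports. We have not decided whether the same failure can occur with real-analytic data. The case $d=1$ is also left open, since both cascades use two independent components of the state.
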